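\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lcx}{\leq_{\mathrm{cx}}}

\title[Martingales with bounded jumps]{Universality of test functions and transport plans for one-period martingales with bounded jumps}
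\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study martingale couplings $(X,Y)$ of two laws on the real line under the constraint $|Y-X|\leq a(X)$. Bayraktar, Zhang and Zhou characterized their existence by one inequality for each bounded continuous function. We first show that, in contrast with Strassen's theorem, no closed shape restriction can be placed on these functions. If $a$ is positive and Lipschitz with constant less than one, then any family that decides existence is, up to positive multiples and affine terms, dense for pointwise convergence. Next, for constant $a$, we prove that every metrizable compact convex set is affinely homeomorphic to the set of such couplings of two atomic laws, and that for finitely supported laws the existence problem is equivalent to general linear programming feasibility. Finally, for constant $a$ and any $C^2$ cost $h(Y-X)$ with $h'$ strictly convex, we realize every nonempty metrizable compact convex set as a set of optimizers.
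\end{abstract}

\maketitle

\section{Introduction}

In robust finance, option prices at two maturities determine the laws $\alpha$ and $\beta$ of an asset at those dates, and a consistent model is a martingale with these marginals. On the real line it is easy to decide whether there is one. By Strassen's theorem \cite{Strassen}, for laws with the same finite mean,
\begin{equation*}
\begin{aligned}
&\exists\,(X,Y):\ X\sim\alpha,\ Y\sim\beta,\ \E[Y|X]=X\\
&\Longleftrightarrow\ \alpha\big((\cdot-k)^+\big)\leq\beta\big((\cdot-k)^+\big),\quad\forall\,k\in\R,
\end{aligned}
\end{equation*}
and we then write $\alpha\lcx\beta$. It is just as easy to decide whether some coupling, not necessarily a martingale, satisfies $|Y-X|\leq a$ for a constant $a$: one compares the quantile functions. In both cases a one-parameter family of inequalities is enough.

Bayraktar, Zhang and Zhou \cite{BZZ} imposed the two constraints together, as a model of volatility uncertainty. Let $\cM(\alpha,\beta)$ be the set of martingale couplings with $|Y-X|\leq a(X)$. Let $f^\Gamma(x)$ be the value at $x$ of the convex envelope of $f$ on $[x-a(x),x+a(x)]$. For bounded continuous $a$, they proved in \cite[Theorem 2.1, Example 2.1]{BZZ} that
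\begin{equation}\label{eq:BZZ}
\cM(\alpha,\beta)\neq\emptyset\ \Longleftrightarrow\ \alpha(f^\Gamma)\leq\beta(f),\quad\forall\,f\in C_b(\R).
\end{equation}
They also minimized $\E[h(Y-X)]$ over $\cM(\alpha,\beta)$ for $h'$ strictly convex. Without the jump bound, the unique minimizer is the left-curtain coupling of Beiglb\"ock and Juillet \cite{BJ}. With it, \cite[Section 6]{BZZ} shows that minimizers have a property called $\Gamma$-left monotonicity, and that the minimizer is unique when $\alpha$ sits on two points. More recently, Bayraktar and Zhang \cite{BZ} solved the problem for two uniform laws under the one-sided bound $Y\geq X-k$. For that bound they also found a plan which passes all comparisons between two starting points and is not optimal.

These results leave room for a theory as explicit as the unconstrained one, with a small family of payoffs in \eqref{eq:BZZ} and a canonical optimizer. We show that for two-sided bounds there is no such theory.

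Our first result, Theorem~\ref{t:test}, says that the class of functions in \eqref{eq:BZZ} essentially cannot be reduced. Suppose that $a$ is positive and Lipschitz with constant less than one, and prescribe arbitrary values at finitely many points. We construct finitely supported $\alpha\lcx\beta$ with $\cM(\alpha,\beta)=\emptyset$ such that \emph{every} $f$ violating \eqref{eq:BZZ} nearly takes these values, after multiplication by a positive constant and addition of an affine function. For the proportional bound $a(x)=\lambda x$ on $(0,\infty)$, this holds exactly when $\lambda<1$; see subsection~\ref{s:prop}.

Next, for constant $a$, we determine the possible shapes of $\cM(\alpha,\beta)$. Every metrizable compact convex set occurs with atomic marginals, and every polytope with finitely supported ones; see Theorem~\ref{t:plans}. Moreover, a strongly polynomial test for $\cM(\alpha,\beta)\neq\emptyset$ would give one for arbitrary systems of linear inequalities; see Corollary~\ref{c:LP}.

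Finally, for constant $a$ and each $h\in C^2$ with $h'$ strictly convex, the set of minimizers can be any nonempty metrizable compact convex set. There are also non-optimal plans that admit no modification at any finite number of starting points; see Theorem~\ref{t:opt} and Remark~\ref{r:opt}. For the cubic cost, uniqueness already fails when $\alpha$ has three atoms; see Example~\ref{e:three}.

Some of the ideas have well-known precedents. The model for Theorem~\ref{t:plans} is the theorem of De Loera and Onn \cite{DO} that every rational polytope is a three-way transportation polytope; see also Itai \cite{Itai} on two-commodity flows. We do not use their reductions. Confining all plans to the contact set of a dual function is complementary slackness, and also underlies the irreducible decomposition in \cite{BJ}. An infinite chain that defeats all finite rearrangements appears, for classical transport with infinite costs, in Ambrosio and Pratelli \cite{AP}. Our contribution is the construction of contact sets which are compatible with the jump bound and still encode arbitrary data.

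Section 2 treats test functions, Section 3 sets of plans, and Section 4 optimizers. A routine embedding lemma is proved in the appendix.

\section{Result for test functions}

In this section the state space $I$ is $\R$ or $(0,\infty)$.

\begin{assumption}\label{a:lip}
The function $a:I\to(0,\infty)$ is Lipschitz with constant less than one. If $I=(0,\infty)$, then also $a(0+)=0$.
\end{assumption}

We call $W(x):=[x-a(x),x+a(x)]$ the \emph{window} with center $x$. Let $\Gamma(x)$ be the set of probability measures on $I\cap W(x)$ with mean $x$. Thus $\cM(\alpha,\beta)$ consists of the couplings $\pi$ of $\alpha$ and $\beta$ whose conditional laws satisfy $\pi_x\in\Gamma(x)$ for $\alpha$-a.e.\ $x$. For an arbitrary $f:I\to\R$, put
$$f^\Gamma(x):=\inf\{Q(f):\ Q\in\Gamma(x)\text{ finitely supported}\}\in[-\infty,\infty).$$
This is the envelope that appears in \eqref{eq:BZZ}. When $\alpha$ and $\beta$ have the same mean, the inequality $\alpha(f^\Gamma)\leq\beta(f)$ is unchanged if $f$ is replaced by $cf+l$ with $c>0$ and $l$ affine. So this normalization is unavoidable in the following theorem.

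\begin{theorem}\label{t:test}
Let Assumption~\ref{a:lip} hold. Let $S\subset I$ be finite and nonempty, $g:S\to\R$, and $\eps>0$. There are finitely supported probability measures $\alpha\lcx\beta$ on $I$ such that $\cM(\alpha,\beta)=\emptyset$, and such that every $f:I\to\R$ with $\alpha(f^\Gamma)>\beta(f)$ satisfies
$$\max_{y\in S}|cf(y)+l(y)-g(y)|<\eps$$
for some $c>0$ and some affine function $l$.
\end{theorem}

Call a family $\cF\subset\R^I$ \emph{complete} if, whenever $\alpha\lcx\beta$ are finitely supported and $\cM(\alpha,\beta)=\emptyset$, some $f\in\cF$ satisfies $\alpha(f^\Gamma)>\beta(f)$. The next statement is immediate from the theorem.

\begin{corollary}\label{c:dense}
Under Assumption~\ref{a:lip}, for every complete family $\cF$ the set $\{cf+l:\ f\in\cF,\ c>0,\ l\text{ affine}\}$ is dense in $\R^I$ for the topology of pointwise convergence.
\end{corollary}

\begin{remark}[\textbf{Financial interpretation}]
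A function violating \eqref{eq:BZZ} is the option position, at the second maturity, of an arbitrage for an investor who knows that the price moves by at most $a$. The markets of Theorem~\ref{t:test} have no model-independent arbitrage, since $\alpha\lcx\beta$. They do have an arbitrage for this investor, but only through payoffs of a shape chosen in advance. For instance, take $g$ to be a long zigzag. It follows that for no $r$ is it enough to examine payoffs made of $r$ convex or concave pieces. In particular, portfolios of $r$ calls, puts and digital options are not enough.
\end{remark}

\begin{remark}[\textbf{Smooth marginals}]
Let $I=\R$, let $a$ be constant, and let $\cF\subset C(\R)$ be translation invariant. Then Corollary~\ref{c:dense} also holds if completeness is assumed for smooth compactly supported densities instead of finitely supported laws. Indeed, let $\alpha\lcx\beta$ be finitely supported with $\cM(\alpha,\beta)=\emptyset$. By weak compactness, $\cM(\alpha*\rho,\beta*\rho)=\emptyset$ for a narrow enough mollifier $\rho$. If $f$ violates the inequality for the mollified pair, then by averaging some translate of $f$ violates it for $(\alpha,\beta)$.
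\end{remark}

The proof of Theorem~\ref{t:test}, given at the end of the section, rests on an arrangement of points and segments in the plane.

\begin{definition}
A \emph{configuration} consists of countable sets $\cX,\cY\subset I$, a function $\psi:\cY\to\R$, and affine functions $(\ell_x)_{x\in\cX}$, such that
\begin{equation}\label{eq:above}
\psi\geq\ell_x\quad\text{on }\cY\cap W(x),\qquad x\in\cX.
\end{equation}
We also require that each \emph{contact set}
$$E_x:=\{y\in\cY\cap W(x):\ \psi(y)=\ell_x(y)\}$$
has points strictly on both sides of $x$, and that the contact sets cover $\cY$. A function on $\cY$ is \emph{flat} if it is affine on each $E_x$. The configuration is \emph{rigid} if every flat function is a linear combination of $1$, $y$ and $\psi$.
\end{definition}

\begin{proposition}\label{p:rigid}
Let Assumption~\ref{a:lip} hold. For every finite nonempty $S\subset I$ and $g:S\to\R$, there is a finite rigid configuration such that $S\subset\cY$, $\psi|_S=g$, and $\psi$ is not convex on $\cY$.
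\end{proposition}

\subsection{Example of proportional price limits}\label{s:prop}
Let $I=(0,\infty)$ and $a(x)=\lambda x$. Assumption~\ref{a:lip} holds for $0<\lambda<1$. For $\lambda\geq1$ only the bound $Y\leq(1+\lambda)X$ remains, and the conclusion of Corollary~\ref{c:dense} is false. This is a quick consequence of two facts from \cite[Section 4]{BJ}, valid for finite measures with finite first moments:
\begin{itemize}
\item if $\mu(\phi)\leq\nu(\phi)$ for all convex $\phi\geq0$, then $\mu\lcx\theta\leq\nu$ for some $\theta$;
\item the left-curtain coupling of $\alpha\lcx\beta$ sends $\alpha|_{(0,x]}$ to the least measure $\theta$, in convex order, with $\alpha|_{(0,x]}\lcx\theta\leq\beta$.
\end{itemize}

Let $\cF$ consist of the functions $f=\phi\mathbf 1_{(0,b]}$, with $\phi\geq0$ convex and $b>0$. For $b=(1+\lambda)x$ we have $f^\Gamma\geq\phi\mathbf 1_{(0,x]}$. If $\alpha\lcx\beta$ pass all these tests, the two facts show that the left-curtain coupling sends $(0,x]$ into $(0,(1+\lambda)x]$ for every $x$. It therefore lies in $\cM(\alpha,\beta)$, and $\cF$ is complete. However, given six ordered points, each $cf+l$ is convex on the first three or on the last three. So these functions cannot approximate $-y^2$.

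\subsection{Proof of Proposition~\ref{p:rigid}}
\begin{proof}
By Assumption~\ref{a:lip}, the maps $x\mapsto x\pm a(x)$ are increasing bi-Lipschitz bijections of $I$. Hence the windows are exactly the intervals $[u,Tu]$, $u\in I$, where $T$ is an increasing bi-Lipschitz bijection of $I$ with $Tu>u$. To \emph{add a window with line $\ell$} means to add its center $x$ to $\cX$ and set $\ell_x:=\ell$. We build the configuration from right to left.

\emph{Step 1: reduction to points in a single window.} Fix $b\in I$ with $b<\min S$. We keep a set $O\subset\cY$ of pending points, and start with $\cX=\emptyset$, $\cY=O=S$ and $\psi=g$. As long as $q:=\max O\geq Tb$, we do the following.

Add the window $[T^{-1}q,q]=W(x)$. Its line passes through $(q,\psi(q))$ and has a slope so large that $\ell_x<\psi$ at all current points of $\cY$ to the left of $q$. Choose two distinct points $q',q''\in(T^{-1}q,x)\setminus\cY$ lying to the left of all earlier windows. This is possible because the successive values of $q$ decrease strictly. Add $q',q''$ to $\cY$, put $\psi:=\ell_x$ there, and replace $q$ by $q',q''$ in $O$. Then $E_x=\{q',q'',q\}$, and the earlier windows are unaffected.

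The new points lie in $(b,q-a_0)$, where $a_0:=\min_{[b,\max S]}a>0$. So each point of $S$ has finitely many descendants, and the procedure stops. Denote the resulting set and function by $\cY_0$ and $\psi_0$. We have $O\subset(b,Tb)$ and $\cY_0\subset(b,\infty)$, and all windows so far lie in $[b,\infty)$. Going through the steps in reverse order, we see that
\begin{equation}\label{eq:prop}
\text{a flat function vanishing on $O$ vanishes on $\cY_0$.}
\end{equation}

Now multiply $\psi_0$ and all lines so far by a small factor $\rho>0$, to be chosen in Step 2. At the end we will divide everything by $\rho$.

\emph{Step 2: transfer to a special curve.} Let $m:=T^{-1}b$, and write $O=\{Tt_1,\dots,Tt_n\}$ with $m<t_1<\dots<t_n<b$. Fix $t_{n+1}\in(t_n,b)$. For a large $\sigma>0$ and for $s<m$, define the lines
$$L(y):=\sigma(y-b),\qquad P_s(y):=L(y)-1-\frac{y-m}{m-s}.$$
All $P_s$ pass through $(m,L(m)-1)$, and $L(y)-P_s(y)$ has the sign of $y-s$. For $y>m$, the value $P_s(y)$ is strictly decreasing in $s$ and tends to $-\infty$ as $s\uparrow m$. For $u\in(m,b)$, put
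$$\Psi(u):=P_{T^{-1}u}(u)=L(u)-G(u),\qquad G(u):=1+\frac{u-m}{m-T^{-1}u}.$$
Then $\Psi<0$. The function $G$ does not depend on $\sigma$, and has a finite Lipschitz constant $C_0$ on $[t_1,t_{n+1}]$. So all difference quotients of $\Psi$ on that interval are at least $\sigma-C_0$.

For $i\leq n$, let $\Lambda_i$ be the line through $(t_i,\Psi(t_i))$ and $(Tt_i,\rho\psi_0(Tt_i))$. When $\rho=0$, it is negative to the left of $Tt_i$ and has slope
$$\frac{\sigma(b-t_i)+G(t_i)}{Tt_i-t_i}.$$
Since $Tt_i>b$, we can fix $\sigma$ so large that all these slopes are less than $\sigma-C_0$. We then fix $\rho>0$ so small that
\begin{equation}\label{eq:Lambda}
\Lambda_i<\Psi\ \text{ on }(t_i,t_{n+1}],\qquad \Lambda_i<\rho\psi_0\ \text{ on }\cY_0\cap(b,Tt_i).
\end{equation}

Let $t_i':=t_i+\delta<t_{i+1}$, with $\delta>0$ small. Add $t_i,t_i'$ to $\cY$ with $\psi:=\Lambda_i$ there, and add the window $[t_i,Tt_i]$ with line $\Lambda_i$. For $i<j\leq n$, \eqref{eq:Lambda} gives $\Lambda_i(t_j)<\Lambda_j(t_j)$, and so $\Lambda_i(t_j')<\Lambda_j(t_j')$ if $\delta$ is small. Hence \eqref{eq:above} holds for this window, with contact set $\{t_i,t_i',Tt_i\}$. The new points are less than $b$, so they lie in no window from Step 1.

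\emph{Step 3: closing the configuration.} List the points $t_i,t_i'$, $i\leq n$, as $u_1<\dots<u_{2n}$. Let $s_r<m$ solve $P_{s_r}(u_r)=\psi(u_r)$. If $u_r=t_i$, then $s_r=T^{-1}t_i$. If $u_r=t_i'$, then $\psi(u_r)<\Psi(u_r)$ by \eqref{eq:Lambda}, so $s_r$ exists and $s_r>T^{-1}u_r$; moreover $s_r\to T^{-1}t_i$ as $\delta\to0$. Thus, for small $\delta$,
\begin{equation}\label{eq:inter}
T^{-1}u_1\leq s_1<T^{-1}u_2\leq s_2<\dots<T^{-1}u_{2n}\leq s_{2n}<m,
\end{equation}
and $s_r$ lies to the left of the center of $[T^{-1}u_r,u_r]$. Put $s_0:=T^{-1}s_{2n}$, so that $s_0<T^{-1}m<T^{-1}u_1$. Add $s_0,\dots,s_{2n}$ and $m$ to $\cY$, with
$$\psi(s_r):=L(s_r),\qquad\psi(m):=L(m)-1.$$
None of these points lies in an earlier window.

For $1\leq r\leq2n$, add the window $[T^{-1}u_r,u_r]$ with line $P_{s_r}$. By \eqref{eq:inter}, the points of $\cY$ in it are $m$, the $s_k$ with $k\geq r$, and the $u_k$ with $k\leq r$. We have $L(s_k)>P_{s_r}(s_k)$ for $k>r$, and $\psi(u_k)=P_{s_k}(u_k)>P_{s_r}(u_k)$ for $k<r$. So \eqref{eq:above} holds, with contact set $\{s_r,m,u_r\}$. Last, add the window $[s_0,s_{2n}]$ with line $L$. The points of $\cY$ in it are $s_0,\dots,s_{2n}$, and all of them are contact points.

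We have obtained a finite configuration, and $\psi$ is not convex on $\{s_0,s_1,m\}$. Let $f$ be flat. It is affine on $\{s_0,\dots,s_{2n}\}$, while $\psi-L$ vanishes on this set and equals $-1$ at $m$. After subtracting a linear combination of $1,y,\psi$, we may therefore assume that $f$ vanishes at all $s_r$ and at $m$. The contact sets of Step 3 force $f(u_r)=0$, those of Step 2 force $f=0$ on $O$, and \eqref{eq:prop} gives $f=0$. Hence the configuration is rigid. Dividing $\psi$ and all lines by $\rho$ restores $\psi|_S=g$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:test}}
\begin{proof}
Take the configuration of Proposition~\ref{p:rigid}, and let $\alpha$ be uniform on $\cX$. Since $E_x$ has points on both sides of $x$, there is $\pi_x\in\Gamma(x)$ with support exactly $E_x$. The measure $\beta_0:=\sum_x\alpha(x)\pi_x$ has support $\cY$. As $\psi$ is not affine, there is a signed measure $\eta$ on $\cY$ that annihilates affine functions and has $\eta(\psi)=1$. For small $\delta>0$, define the probability measure
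$$\beta:=\beta_0-\delta\eta.$$
If $\cM(\alpha,\beta)$ were nonempty, \eqref{eq:above} would give
$$\beta(\psi)\geq\sum_x\alpha(x)\ell_x(x)=\beta_0(\psi)=\beta(\psi)+\delta.$$
So $\cM(\alpha,\beta)=\emptyset$.

On $\R^\cY$, with the maximum norm, consider
$$\Delta(f):=\sum_x\alpha(x)\Big(\pi_x(f)-\min\{Q(f):\ Q\in\Gamma(x),\ Q(E_x)=1\}\Big).$$
This function is nonnegative, continuous and positively homogeneous, and it is unchanged when a flat function is added to $f$. Suppose $\Delta(f)=0$, and let $\nu$ be a signed measure on $E_x$ with zero mass and zero first moment. Small perturbations of $\pi_x$ in the directions $\pm\nu$ remain in $\Gamma(x)$, so $\nu(f)=0$. Thus $f$ is flat. By rigidity, and compactness of the unit sphere in the quotient space, there is $\kappa>0$, independent of $\delta$, with
$$\Delta(f)\geq\kappa\operatorname{dist}\big(f,\operatorname{span}\{1,y,\psi\}\big),\qquad f\in\R^\cY.$$

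Now let $\alpha(f^\Gamma)>\beta(f)$. Then
$$0\leq\Delta(f|_\cY)\leq\beta_0(f)-\alpha(f^\Gamma)<\delta\,\eta(f).$$
In particular $c:=1/\eta(f)$ is positive, and on $\cY$ we can write $cf+l=c'\psi+r$ with $l$ affine and $\|r\|<\delta/\kappa$. Applying $\eta$ gives $1=c'+\eta(r)$. Therefore
\begin{equation}\label{eq:close}
\max_\cY|cf+l-\psi|\leq\big(1+|\eta|(\cY)\,\|\psi\|\big)\,\delta/\kappa,
\end{equation}
which is less than $\eps$ for small $\delta$.

It remains to check that $\alpha\lcx\beta$. Since $\psi$ is not convex, for small $\delta$ no convex $f$ can satisfy \eqref{eq:close} with $c>0$. Hence every convex $f$ has $\alpha(f)=\alpha(f^\Gamma)\leq\beta(f)$.
\end{proof}

\section{Result for sets of transport plans}

From now on $I=\R$ and $a>0$ is constant. The set $\cM(\alpha,\beta)$ is convex, and it is compact and metrizable in the weak topology. These are the only restrictions on it. Compact convex sets are always understood to be subsets of locally convex Hausdorff spaces.

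\begin{theorem}\label{t:plans}
Let $a>0$ be constant, and let $K$ be a nonempty metrizable compact convex set. There are purely atomic probability measures $\alpha,\beta$ on $\R$, with moments of all orders, such that $\cM(\alpha,\beta)$ is affinely homeomorphic to $K$. If $K$ is a polytope, then $\alpha$ and $\beta$ can be taken finitely supported.
\end{theorem}

For example, the models consistent with two marginals can form a round disc. By scaling we take $a=1/2$, so that windows have length one. We will realize sets of the form
\begin{equation}\label{eq:P}
P=\Big\{\xi\in[0,1]^n:\ \sum_vc_{iv}\xi_v\leq b_i\ \text{ for all }i\Big\},\qquad |b_i|+\sum_v|c_{iv}|\leq1,
\end{equation}
with $n$ variables and $m$ inequalities. In the \emph{finite case}, $n$ and $m$ are finite and $m$ is even. In the \emph{infinite case}, both index sets are $\N=\{1,2,\dots\}$, and each inequality involves finitely many variables. We allow $P=\emptyset$.

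\begin{lemma}\label{l:embed}
Let $K$ be as in Theorem~\ref{t:plans}, and let $\varphi:K\to\R$ be continuous and affine. Then $K$ is affinely homeomorphic to a set \eqref{eq:P} of the infinite case, in such a way that $\xi_1$ is a positive multiple of $\varphi$ plus a constant. If $K$ is a polytope, the same holds with the finite case.
\end{lemma}

The proof is in the appendix. Theorem~\ref{t:plans} follows from this lemma and the next proposition.

\begin{proposition}\label{p:plans}
For every $P$ as in \eqref{eq:P}, there are purely atomic probability measures $\alpha,\beta$, with moments of all orders, such that $\cM(\alpha,\beta)$ is affinely homeomorphic to $P$. In the finite case they have $O((m+1)(m+n+1))$ atoms. If moreover the data are rational, then the atoms and their masses are rational and computable in strongly polynomial time.
\end{proposition}

\begin{corollary}\label{c:LP}
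Let $a=1/2$. Whether $\cM(\alpha,\beta)\neq\emptyset$, for finitely supported rational $\alpha,\beta$, can be decided in strongly polynomial time if and only if the same is true for the feasibility of systems of linear inequalities with integer data.
\end{corollary}

\begin{proof}
The set $\cM(\alpha,\beta)$ is itself defined by linear inequalities. Conversely, by Cramer's rule, a feasible integer system $\sum_vc_{iv}u_v\leq b_i$ has a solution with
$$|u_v|\leq R:=\prod_i\Big(1+|b_i|+\sum_v|c_{iv}|\Big).$$
Substitute $u_v=R(2\xi_v-1)$, rescale the inequalities, repeat one of them if $m$ is odd, and apply Proposition~\ref{p:plans}.
\end{proof}

Here is the plan of the construction. Each variable is carried along the line by a chain of starting points, one in each unit interval. A dual function forces each of these points to use only three targets. Two are shared with its neighbors in the chain, and they pass the variable on. The third is an integer shared by all chains, and the mass of $\beta$ there imposes one linear equation. The coefficients of the equations are stored in the positions of the targets.

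\subsection{Encoding the inequalities}
List the variables $\xi_v$ and the slacks $b_i-\sum_vc_{iv}\xi_v$ as $\zeta_3,\zeta_4,\dots$, with $\zeta_3=\xi_1$. Let $\zeta_j^0\in[-1,1]$ be their values at $\xi=0$. Then $P$ is described by $\zeta_j\in[0,1]$ and the equations defining the slacks,
\begin{equation}\label{eq:C}
\sum_{j\geq3}C_{ij}(\zeta_j-\zeta_j^0)=0.
\end{equation}
Here $|C_{ij}|\leq1$, and row $i$ has a last nonzero entry, in column $j(i)$ say. On $P$ we have $|\zeta_j-\zeta_j^0|\leq1$.

Add two variables $\zeta_1,\zeta_2$, with $\zeta_1^0=\zeta_2^0=1/2$ and $C_{i1}=C_{i2}=0$, and let $J$ be the resulting index set. Put
$$\gamma_1=\gamma_2:=1,\qquad\gamma_j:=2^{-j}\quad(j\geq3),\qquad z_j:=\gamma_j(\zeta_j-\zeta_j^0),$$
and determine the two new variables by
\begin{equation}\label{eq:two}
\sum_{j\in J}z_j=0,\qquad\sum_{j\in J}100^{-j}z_j=0.
\end{equation}
Solving for $z_1,z_2$ gives $|z_1|,|z_2|\leq\frac{100}{99}\sum_{j\geq3}|z_j|<\frac12$ on $P$. So $P$ is affinely homeomorphic to
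$$P':=\{\zeta\in[0,1]^J:\ \eqref{eq:C}\text{ and }\eqref{eq:two}\text{ hold}\}.$$

Let $N:=m+4$. In the infinite case $N=\infty$, the index $k$ below takes only finite values, and everything attached to the right end $k=N$ is omitted. Fix $\eps\in(0,1]$; the value $\eps=1$ will do in this section. For $0\leq k\leq N+1$, put
$$e_{i+2,j}:=\tfrac12\,200^{\,j-j(i)}C_{ij},\qquad e_{kj}:=0\ \text{ for all other }k,$$
so that $|e_{kj}|\leq1/2$, and define
$$w_{kj}:=\eps\,10^{-k-2j}(1+e_{kj}),\qquad B_{kj}:=2^{-k}(1+w_{kj}).$$
Write $B_k$ for the row $(B_{kj})_{j\in J}$. The equations $\langle z,B_0\rangle=\langle z,B_1\rangle=0$ are equivalent to \eqref{eq:two}. Given these, $\langle z,B_{i+2}\rangle=0$ is the $i$th equation of \eqref{eq:C}, and the remaining rows add nothing. Thus
\begin{equation}\label{eq:P'}
P'=\{\zeta\in[0,1]^J:\ \langle z,B_k\rangle=0\text{ for all }k\}.
\end{equation}

Define the rows $A_k:=B_k+B_{k+1}$ for $0\leq k\leq N$ and $D_k:=A_{k-1}+A_k$ for $1\leq k\leq N$. The perturbation $e$ vanishes in the first three and the last three rows. There each column of $B$ is a combination of $2^{-k}$ and $20^{-k}$, and checking these two sequences gives
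\begin{equation}\label{eq:ends}
A_{k-1}+40A_k=63B_k,\qquad k\in\{1,N\}.
\end{equation}

\subsection{The configuration}
Set
$$t_{kj}:=B_{kj}/A_{kj},\qquad p_{kj}:=A_{k-1,j}/D_{kj}.$$
Then $t_{kj}=2/(3-d_{kj})$, where $d_{kj}:=(w_{kj}-w_{k+1,j})/(1+w_{kj})$. Since $|e_{kj}|\leq1/2$ and $0<w_{kj}\leq3/200$,
$$\tfrac13\,\eps10^{-k-2j}<d_{kj}<\tfrac32\,\eps10^{-k-2j}.$$
It follows that $2/3<t_{kj}<0.68$ and, as $\frac29(\frac13-\frac3{20})>\frac1{25}$, that
\begin{equation}\label{eq:order}
t_{kj}-t_{k'j'}>\tfrac1{25}\,\eps10^{-k-2j}\qquad\text{whenever }k+2j<k'+2j'.
\end{equation}
Also, $A_{k-1}=B_{k-1}+B_k$ gives
\begin{equation}\label{eq:mediant}
p_{kj}=p_{kj}\,t_{k-1,j}+(1-p_{kj})\,t_{kj},\qquad\text{so}\qquad t_{kj}<p_{kj}<t_{k-1,j}.
\end{equation}
In particular $p_{kj}$ is strictly decreasing in $j$.

Let $\cY$ consist of the integers $0\leq k\leq N$ and the points
$$y_{kj}:=k-1+p_{kj},\qquad1\leq k\leq N,\ j\in J.$$
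Let $\cX$ consist of $x_-:=1/3$, $x_+:=N-1/6$, and the points
$$x_{kj}:=k-\tfrac12+t_{kj},\qquad1\leq k<N,\ j\in J.$$

\begin{lemma}\label{l:conf}
There is a configuration on $\cX,\cY$, with $|\psi(y)|=O(1+y^2)$ and $|\ell_x(x)|=O(1+x^2)$, whose contact sets are
$$E_{x_{kj}}=\{y_{kj},\,k,\,y_{k+1,j}\},\quad E_{x_-}=\{0\}\cup\{y_{1j}\}_{j\in J},\quad E_{x_+}=\{y_{Nj}\}_{j\in J}\cup\{N\}.$$
\end{lemma}

\begin{proof}
We have $W(x_{kj})=[k-1+t_{kj},\,k+t_{kj}]$. By \eqref{eq:order} and \eqref{eq:mediant},
\begin{equation}\label{eq:four}
\begin{aligned}
p_{ki}&>t_{ki}\geq t_{kj}\quad(i\leq j),&\qquad p_{ki}&<t_{k-1,i}<t_{kj}\quad(i>j),\\
p_{k+1,i}&<t_{ki}\leq t_{kj}\quad(i\geq j),&\qquad p_{k+1,i}&>t_{k+1,i}>t_{kj}\quad(i<j).
\end{aligned}
\end{equation}
Hence
$$\cY\cap W(x_{kj})=\{y_{ki}:\ i\leq j\}\cup\{k\}\cup\{y_{k+1,i}:\ i\geq j\}.$$
With $H_k:=-k(k+1)/2$, let $\psi(k):=H_k$ for $1\leq k<N$, and define
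$$\psi(y_{kj}):=H_{k-1}-kp_{kj}+\frac{B_{kj}}{D_{kj}},\qquad\ell_{x_{kj}}(y):=H_k-(k+t_{kj})(y-k).$$
The identities
$$t_{kj}(1-p_{kj})=\frac{B_{kj}}{D_{kj}}=(1-t_{k-1,j})\,p_{kj}$$
show that $\ell_{x_{kj}}=\psi$ at $y_{kj}$ and $y_{k+1,j}$, as well as at $k$. So for $y\in\{y_{ki},y_{k+1,i}\}$,
$$\psi(y)-\ell_{x_{kj}}(y)=\ell_{x_{ki}}(y)-\ell_{x_{kj}}(y)=(t_{kj}-t_{ki})(y-k).$$
This is positive for $y=y_{ki}$ with $i<j$, and for $y=y_{k+1,i}$ with $i>j$. This proves the claim about $x_{kj}$.

By \eqref{eq:ends}, $B_{kj}/D_{kj}=(40-39p_{kj})/63$ for $k\in\{1,N\}$. So $\psi$ agrees with an affine function $\ell_{x_-}$ on $\{y_{1j}\}_j$, and with an affine function $\ell_{x_+}$ on $\{y_{Nj}\}_j$. Put $\psi(0):=\ell_{x_-}(0)$ and $\psi(N):=\ell_{x_+}(N)$. The sets $\cY\cap W(x_\pm)$ are exactly the stated sets $E_{x_\pm}$.

Finally, $y_{kj}$ and $y_{k+1,j}$ lie in $W(x_{kj})$ and are more than $0.98$ apart. So they lie on opposite sides of $x_{kj}$, at distances between $0.48$ and $1/2$. The remaining requirements are clear.
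\end{proof}

\subsection{Proof of Proposition~\ref{p:plans}}
\begin{proof}
We work with finite measures and normalize at the end.

\emph{Step 1: a family of plans.} For $1\leq k<N$, let
$$\tau_{kj}:=D_{kj}\,\delta_{y_{kj}}-(D_{kj}+D_{k+1,j})\,\delta_k+D_{k+1,j}\,\delta_{y_{k+1,j}}.$$
It has mass zero, and its first moment about $k$ is $-A_{kj}+A_{kj}=0$. Every signed measure on $E_{x_{kj}}$ with these two properties is a multiple of $\tau_{kj}$. Let $\mu_{kj}$ be the measure on $\{y_{kj},y_{k+1,j}\}$ with mass $3(D_{kj}+D_{k+1,j})$ and barycenter $x_{kj}$. By the last paragraph of the previous proof, each of its atoms has mass greater than $D_{kj}+D_{k+1,j}$.

Put $\zeta_j^{(k)}:=\zeta_j$ for odd $k$, and $\zeta_j^{(k)}:=1-\zeta_j$ for even $k$. For bounded $\zeta$, define a signed measure $\pi^\zeta$ on $\cX\times\cY$ by its rows:
\begin{align*}
\pi^\zeta(x_{kj},\cdot)&:=\gamma_j\big(\mu_{kj}-\zeta_j^{(k)}\tau_{kj}\big),\\
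\pi^\zeta(x_-,\cdot)&:=m_-\delta_0+\sum_j\gamma_j\zeta_jD_{1j}\,\delta_{y_{1j}},\\
\pi^\zeta(x_+,\cdot)&:=m_+\delta_N+\sum_j\gamma_j\zeta_jD_{Nj}\,\delta_{y_{Nj}},
\end{align*}
where
$$m_-:=3\sum_j\gamma_j\zeta_j^0D_{1j}(y_{1j}-x_-),\qquad m_+:=6\sum_j\gamma_j\zeta_j^0D_{Nj}(x_+-y_{Nj}).$$
With this choice, every row $\pi^{\zeta^0}(x,\cdot)$ has zero first moment about $x$. Let $\alpha,\beta$ be the marginals of $\pi^{\zeta^0}$.

\emph{Step 2: positivity.} The second marginal of $\pi^\zeta$ at $y_{kj}$ is positive and does not depend on $\zeta$. Indeed, for $1<k<N$ it equals
$$\gamma_j\big(\mu_{k-1,j}(y_{kj})+\mu_{kj}(y_{kj})-D_{kj}\big).$$
For $k=1$ it equals $\gamma_j\mu_{1j}(y_{1j})$, and for $k=N$ it equals $\gamma_j\mu_{N-1,j}(y_{Nj})$, because $N-1$ is odd.

Next, let $v_j>0$ satisfy $\sup v\leq2\inf v$. Then
$$\sum_j\gamma_j\zeta_j^0v_j\geq\inf v-\tfrac14\sup v>0,\qquad\sum_j\gamma_j(1-\zeta_j^0)v_j>0.$$
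The entries of each row $D_k$ differ by a factor of at most $1.015$, and $2/3<p_{kj}<0.68$. So these inequalities show that $m_\pm$, $\alpha(x_\pm)$ and all $\beta(k)$ are positive. Thus $\alpha$ and $\beta$ are positive measures. They give mass $O(2^{-k})$ to $[k,k+1]$, and hence have all moments. Moreover, $\pi^\zeta\geq0$ for $\zeta\in[0,1]^J$.

\emph{Step 3: there are no other plans.} Let $\pi\in\cM(\alpha,\beta)$. By the martingale property,
$$\int(\psi(y)-\ell_x(y))\,d\pi=\beta(\psi)-\sum_x\alpha(x)\ell_x(x)=\int(\psi(y)-\ell_x(y))\,d\pi^{\zeta^0}=0,$$
and all sums converge absolutely. By \eqref{eq:above}, each row $\pi(x,\cdot)$ is concentrated on $E_x$. Hence
$$\pi(x_{kj},\cdot)=\gamma_j(\mu_{kj}-r_{kj}\tau_{kj})$$
for some numbers $r_{kj}$, and $r_{kj}\geq0$ because the mass at $k$ is nonnegative. The marginal condition at $y_{kj}$ gives $r_{k-1,j}+r_{kj}=1$ for $1<k<N$. So $r_{kj}=\zeta_j^{(k)}$, where $\zeta_j:=r_{1j}\in[0,1]$. The marginal conditions at $0$, $y_{1j}$, $y_{Nj}$ and $N$ now determine the rows at $x_\pm$, and we find $\pi=\pi^\zeta$.

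\emph{Step 4: the equations.} Let $\zeta\in[0,1]^J$. For $\pi^\zeta$ to lie in $\cM(\alpha,\beta)$, the only conditions left concern the second marginal at the integers $1\leq k<N$, and the mass and barycenter of the rows at $x_\pm$. Since $D_{kj}p_{kj}=A_{k-1,j}$, they read
\begin{align*}
\langle z,D_k+D_{k+1}\rangle&=0\qquad(1\leq k<N),\\
\langle z,D_k\rangle=\langle z,A_{k-1}\rangle&=0\qquad(k\in\{1,N\}).
\end{align*}
They hold if $z$ is orthogonal to all $B_k$. Conversely, they imply that $z$ is orthogonal to all $D_k$, hence to all $A_k$, hence to $B_1$ by \eqref{eq:ends}, and hence to all $B_k$. By \eqref{eq:P'},
$$\cM(\alpha,\beta)=\{\pi^\zeta:\ \zeta\in P'\}.$$

The map $\zeta\mapsto\pi^\zeta$ is affine and injective. By dominated convergence it is continuous from the product topology to total variation. As $P'$ is compact, it is a homeomorphism onto $\cM(\alpha,\beta)$.

In the finite case there are $O(N|J|)$ atoms. The formulas above, including the final normalization, use a number of arithmetic operations and comparisons that is polynomial in $m+n$. They consist of powers with exponents $O(m+n)$, followed by a bounded number of rounds of sums, products and quotients. So for rational data all numbers have polynomial size.
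\end{proof}

\section{Optimizers and monotonicity}

We now consider the problem
\begin{equation}\label{eq:opt}
\min_{\pi\in\cM(\alpha,\beta)}\int h(y-x)\,\pi(dx,dy).
\end{equation}
As in \cite[Definition 6.1]{BZZ}, a plan is \emph{$\Gamma$-left monotone} if it is concentrated on a set with no three points $(x,y^-),(x,y^+),(x',y')$ such that
\begin{equation}\label{eq:forbid}
x<x',\qquad y^-<y'<y^+,\qquad y'\in W(x),\qquad y^\pm\in W(x').
\end{equation}

\begin{theorem}\label{t:opt}
Let $a>0$ be constant, and let $h\in C^2(\R)$ with $h'$ strictly convex. Let $K$ be a nonempty metrizable compact convex set, and $\varphi:K\to\R$ continuous and affine. There are purely atomic $\alpha,\beta$, with moments of all orders, and an affine homeomorphism $\xi\mapsto\pi^\xi$ of $K$ onto $\cM(\alpha,\beta)$, such that:
\begin{itemize}
\item[(i)] $\int h(y-x)\,d\pi^\xi=c_0+c_1\varphi(\xi)$ for some constants $c_0\in\R$ and $c_1>0$;
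\item[(ii)] every element of $\cM(\alpha,\beta)$ is $\Gamma$-left monotone;
\item[(iii)] the conditional laws of two distinct elements of $\cM(\alpha,\beta)$ differ at infinitely many atoms of $\alpha$.
\end{itemize}
If $K$ is a polytope and \textup{(iii)} is dropped, then $\alpha$ and $\beta$ can be taken finitely supported.
\end{theorem}

\begin{proof}
Rescale to $a=1/2$, apply Lemma~\ref{l:embed}, and use the construction of Section 3 with a small $\eps$. We will adjust the cost by moving the points $x_{1j}$.

By \eqref{eq:order}, \eqref{eq:mediant} and \eqref{eq:four}, the endpoints of $W(x_{1j})$ are at distance more than $\eps10^{-3-2j}$ from $\cY$. So replacing $x_{1j}$ by $x_{1j}+s_j$, where
\begin{equation}\label{eq:room}
|s_j|\leq\eps10^{-3-2j},
\end{equation}
does not change which points of $\cY$ lie in its window. In particular the points of $\cX$ remain distinct. Keep the same lines, and give $\mu_{1j}$ the new barycenter. Then Lemma~\ref{l:conf} and the proof of Proposition~\ref{p:plans} remain valid.

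(i) Before the move, and before normalization, the cost of $\pi^\zeta$ is a constant plus $\sum_jz_j\kappa_j$, where
$$\kappa_j:=D_{1j}h(y_{1j}-x_-)+\sum_{1\leq k<N}(-1)^k\!\int h(y-x_{kj})\,\tau_{kj}(dy)+D_{Nj}h(y_{Nj}-x_+).$$
The $k$th integral equals $2^{-k}\Phi(w_{k-1,j},w_{kj},w_{k+1,j},w_{k+2,j})$, for a single $C^2$ function $\Phi$ on $[0,3/200]^4$ that depends only on $h$. The two boundary terms have the same form, with other functions. Taylor expansion at $w=0$ gives
$$\kappa_j=\lambda+\sum_k\lambda_kw_{kj}+R_j,\qquad|R_j|\leq C\eps^210^{-4j},$$
where $\lambda$, $\lambda_k$ and $C$ do not depend on $j$ or $\eps$, and $\sum_k|\lambda_k|<\infty$. On $P'$ we have $\sum_jz_j=0$ and $\sum_jz_jw_{kj}=0$ for all $k$. So $\sum_jz_j\kappa_j=\sum_jz_jR_j$ there.

Moving $x_{1j}$ by $s$ adds to $\kappa_j$ the amount
$$G_j(s):=\int_0^s\!\int h'(y-x_{1j}-r)\,\tau_{1j}(dy)\,dr.$$
The inner integral is a continuous function of $(w_{0j},\dots,w_{3j},r)$ on the compact set $[0,3/200]^4\times[-1,1]$. It is positive there by strict convexity of $h'$. So $G_j'\geq c>0$ on $[-1,1]$, with $c$ independent of $j$ and $\eps$. For small $\eps$ we can therefore solve
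$$G_j(s_j)=-R_j+\eps^2\mathbf 1_{\{j=3\}},\qquad j\in J,$$
within the bounds \eqref{eq:room}. After the move, the cost on $P'$ is a constant plus $\eps^2z_3$. Since $\zeta_3=\xi_1$, this proves (i).

(ii) All plans are concentrated on $\{(x,y):y\in E_x\}$. Suppose three points of this set satisfy \eqref{eq:forbid}. By \eqref{eq:above}, the affine function $\ell_x-\ell_{x'}$ is nonnegative at $y^\pm$ and nonpositive at $y'$, so it vanishes. Then $y^-,y',y^+\in E_x\cap E_{x'}$. But by Lemma~\ref{l:conf}, two contact sets share at most one point.

(iii) In the infinite case, changing $\zeta_j$ changes the row at $x_{kj}$ for every $k\geq1$.
\end{proof}

\begin{remark}\label{r:opt}
With $\varphi=0$, the set of minimizers of \eqref{eq:opt} is a copy of $K$. With $\varphi$ nonconstant, some $\pi\in\cM(\alpha,\beta)$ is not optimal, and no finite comparison reveals this. To see why, let $x_1,\dots,x_r$ be distinct atoms of $\alpha$, let $\theta_i>0$, and let $Q_i\in\Gamma(x_i)$ satisfy $\sum_i\theta_iQ_i=\sum_i\theta_i\pi_{x_i}$. For small $s>0$,
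$$\pi+s\sum_i\theta_i\,\delta_{x_i}\otimes(Q_i-\pi_{x_i})\in\cM(\alpha,\beta),$$
so $Q_i=\pi_{x_i}$ by (iii). Thus the monotonicity principle \cite[Theorem 6.1]{BZZ} has no converse, even if its two starting points are replaced by any finite number. The example in \cite{BZ} concerns two starting points and a one-sided bound. Without a jump bound, finite comparisons do suffice on the line under regularity and integrability conditions on the cost; see \cite{BJ,Griessler}. The marginals we use for (iii) have unbounded support.
\end{remark}

We end by showing that the two-point hypothesis in the uniqueness result \cite[Proposition 6.2]{BZZ} cannot be relaxed to three points.

\begin{example}\label{e:three}
Let $a=5$, $h(z)=z^3$, and
$$\alpha=\tfrac13(\delta_3+\delta_5+\delta_6),\qquad\beta=\tfrac19(2\delta_0+2\delta_3+3\delta_6+2\delta_9).$$
The only forbidden jumps are $3\to9$ and $6\to0$. With rows indexed by $3,5,6$ and columns by $0,3,6,9$, the elements of $\cM(\alpha,\beta)$ are the nonnegative matrices
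$$\frac19\begin{pmatrix}1+u&1-2u&1+u&0\\1-u&2u-v&1-u+2v&1-v\\0&1+v&1-2v&1+v\end{pmatrix}.$$
The cost is $-\frac{20}{3}+6(2u-v)$. So the minimizers form the segment $v=2u$, $-\frac13\leq u\leq\frac14$.
\end{example}

\appendix
\section{Proof of Lemma~\ref{l:embed}}
\begin{proof}
Continuous affine functions separate the points of $K$, and the complement of the diagonal in $K\times K$ is Lindel\"of. So some sequence $\varphi_1=\varphi,\varphi_2,\dots$ of such functions separates points. Rescale each of them by an increasing affine map to take values in $[0,1]$. Together they map $K$ affinely and homeomorphically onto a compact convex set $P\subset[0,1]^\N$.

By the Hahn--Banach theorem, $\R^\N\setminus P$ is a union of open half-spaces, and by the Lindel\"of property countably many suffice. Each is defined by a continuous linear functional on $\R^\N$, which involves finitely many coordinates. Rescaling the inequalities, and adding trivial ones if necessary, gives the form \eqref{eq:P}.

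If $K$ is a polytope, finitely many $\varphi_v$ suffice. The image is then a polytope, and so it is defined by finitely many inequalities.
\end{proof}

\end{document}
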